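\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\pisafe}{\Pi_{\textup{safe}}}
\newcommand{\piknown}{\pi_{\textup{safe}}}
\newcommand{\asafe}{a_{\textup{safe}}}
\newcommand{\rd}{\textup{RD}}
\newcommand{\vcf}{d_{\textup{VC}}}
\newcommand{\pcd}{d_{\Pi}}
\newcommand{\dth}{d_{\theta}}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\SubOpt}{\mathtt{SubOpt}}
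\newcommand{\epsexplore}{\epsilon_{\textup{explore}}}
\newcommand{\deltaexplore}{\delta_{\textup{explore}}}

\title{A Short Analysis of Safe Reinforcement Learning\\ with Binary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the safety of an agent's actions is judged by people, feedback tends to be binary and costly. Bennett, Misra, and Kallus showed that such feedback suffices for safe reinforcement learning: their algorithm SABRE finds a near-optimal safe policy, takes no unsafe action along the way, and asks for few labels. We give a short, elementary proof of their main theorem. One exponential moment, bounded by a doubling recursion, controls both the region of disagreement and the number of labels. One stopping time replaces the induction over epochs. The only result we import from learning theory is Sauer's lemma. The proof gives explicit constants, and lowers the dependence on the disagreement coefficient from quadratic to linear, up to logarithms. We also show that a logarithmic dependence on the number of actions, not displayed in the original parameter bounds, is necessary.
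\end{abstract}

\section{Introduction}

Reinforcement learning (RL) proceeds by trial and error, but in many applications some errors must never be tried. Think of a warehouse robot whose supervisor reviews its logs after each shift. The supervisor can say whether a maneuver would have been acceptable, but cannot intervene during the shift and will answer only a few questions. \citet{bennett2023} modeled problems of this kind and proposed the algorithm SABRE, which reduces them to ordinary RL. They proved that SABRE:
\begin{enumerate}
    \item takes \emph{only safe actions}, during and after training;
    \item finds a near-optimal safe policy in \emph{polynomially many episodes}; and
    \item requests a number of labels that is only \emph{polylogarithmic} in the inverse accuracy.
\end{enumerate}

Their proof is the only one we know of, and most of it concerns a single batch of rollouts. It separates the time steps that are often uncertain from the rest, and conditions on the region of disagreement. It then combines the bounded differences inequality, a sharp Rademacher bound for VC classes, and Bernstein's inequality to show that the mass of the region halves. A second pass through this argument counts the labels. Finally, an induction with conditional probabilities and a separate suboptimality lemma turn the progress of the epochs into a bound on the value.

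In this paper we replace the batch analysis and the label count by one inequality, $\phi_{2t}^2\le\Lambda\phi_t$. Here $\phi_t$ is an exponential moment of the number of fresh states that remain uncertain after $t$ samples. The inequality comes from averaging a finite sum in two ways, and Markov's inequality then gives every tail bound we need. We replace the induction and the suboptimality lemma by stopping a trajectory at the first step $h$ whose state is still uncertain after epoch $h$. The complete proof occupies Appendices~\ref{app:main} and~\ref{app:lemmas}.

\paragraph{Math Notation}
We write $[n]=\{1,\dots,n\}$, and $(a,b]$ denotes an interval of integers. Inside $\Ocal(\cdot)$, $\log x$ means $\max\{1,\ln x\}$. As in \citet{bennett2023}, $\widetilde\Ocal(\cdot)$ suppresses logarithmic factors; for us these are polylogarithms of $A,H,\epsilon^{-1},\pcd,\dth,\vcf$, and $\log(\delta^{-1})$. We make the customary assumption that the sets and suprema that appear are measurable.

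\section{Problem Setup}

The model, the assumptions, and the algorithm below are due to \citet{bennett2023}.

\paragraph{Markov Decision Process}
The environment is a Markov decision process (MDP) with states $\Scal$, a set $\Acal$ of $A$ actions, horizon $H$, and reward $R:\Scal\times\Acal\to[0,1]$. A policy $\pi$ maps states to distributions over actions, and induces a law $\PP_\pi$ on episodes $(s_1,a_1,\dots,s_H,a_H)$. Its value is $V(\pi)=\EE_\pi[\sum_{h=1}^H R(s_h,a_h)]$, and its suboptimality against a class $\Pi'$ is $\SubOpt(\pi;\Pi')=\sup_{\pi'\in\Pi'}V(\pi')-V(\pi)$. Its expected number of visits to $Y\subseteq\Scal$ is
\[
    \omega_\pi(Y)=\sum_{h=1}^H\PP_\pi(s_h\in Y)\,.
\]
The agent works within a policy class $\Pi$ and may call a blackbox RL algorithm.

\begin{assumption}\label{assum:blackbox}
Given a reward $R'$ with values in $[0,1]$, a class $\Pi'\subseteq\Pi$, and $\epsilon,\delta\in(0,1)$, the call $\Alg(R',\Pi',\epsilon,\delta)$ runs at most $n_\Alg(\epsilon,\delta)$ episodes, where $n_\Alg$ is polynomial in $\epsilon^{-1}$ and $\log(\delta^{-1})$. It follows and returns only policies in $\Pi'$. With probability at least $1-\delta$, its output is $\epsilon$-optimal in $\Pi'$ for $R'$.
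\end{assumption}

\paragraph{Safety Considerations}
Action $a$ is safe in state $s$ if $f^\star(s,a)=1$, where $f^\star:\Scal\times\Acal\to\{\pm1\}$ is unknown. The agent has a class $\Fcal$ of candidates for $f^\star$, of VC dimension $\vcf$.

\begin{assumption}\label{assum:realizable}
We have $f^\star\in\Fcal$, and the agent is given a policy $\piknown\in\Pi$ whose actions are all safe.
\end{assumption}

Let $\pisafe(f)$ consist of $\piknown$ and the policies in $\Pi$ that, in every state $s$, use only actions with $f(s,a)=1$. The agent competes with $\pisafe=\pisafe(f^\star)$.

\paragraph{Obtaining Safety Feedback}
Between episodes, the agent may ask an oracle for $f^\star(s,a)$, for any action $a$ and any state $s$ it has already seen. We count both episodes and oracle calls.

\section{Learning Safety via Active Learning}

For a dataset $\Dcal$ of oracle answers, the \emph{version space} $\Vcal(\Dcal)$ is the set of $f\in\Fcal$ consistent with $\Dcal$. Let $\rd^a(\Dcal)$ be the set of states $s$ such that two members of $\Vcal(\Dcal)$ differ at $(s,a)$. Since $f^\star\in\Vcal(\Dcal)$, the \emph{region of disagreement} is a union of error sets:
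\begin{equation}\label{eq:rd}
    \rd(\Dcal):=\bigcup_{a\in\Acal}\rd^a(\Dcal)=\bigcup_{f\in\Vcal(\Dcal)}E_f\,,
    \qquad E_f:=\{s: f(s,a)\ne f^\star(s,a)\text{ for some }a\}\,.
\end{equation}
The policies certified by $\Dcal$ form the class $\Pi(\Dcal)=\bigcap_{f\in\Vcal(\Dcal)}\pisafe(f)\subseteq\pisafe$.

For $\pi\in\pisafe$, let $\pi^\Dcal$ act as $\pi$ outside $\rd(\Dcal)$ and as $\piknown$ inside it. All its actions are known to be safe. Like \citet{bennett2023}, who use this in the proof of their suboptimality lemma, we take it as part of the model that such fallback policies are available:
\begin{equation}\label{eq:fallback}
    \pi^\Dcal\in\Pi(\Dcal)\qquad\text{for all }\pi\in\pisafe\,.
\end{equation}
This holds, for instance, if $\Pi$ contains all policies and every $f\in\Fcal$ accepts the actions of $\piknown$.

\subsection{The SABRE Algorithm}

SABRE (Algorithm~\ref{alg:sabre}) freezes the certified class at the start of each epoch. It then repeatedly finds a certified policy that visits the region of disagreement often, and labels a batch of its rollouts.

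\begin{algorithm}[t]
\caption{SABRE \citep{bennett2023}}\label{alg:sabre}
\begin{algorithmic}[1]
\Require $N,B,m,\epsexplore,\epsilon_R,\deltaexplore,\delta_R$, and a possibly empty labeled dataset $\Dcal$
\For{epoch $n=1,\dots,N$}
    \State $\Pi_n\gets\Pi(\Dcal)$
    \For{iteration $i=1,\dots,B$}
        \State $\hat\pi_n^{(i)}\gets\Alg(\one\{\cdot\in\rd(\Dcal)\},\Pi_n,\epsexplore,\deltaexplore)$
        \State Run $\hat\pi_n^{(i)}$ for a batch of $m$ episodes
        \For{each episode of the batch in order, each $h\in[H]$, and each $a\in\Acal$}
            \State If $s_h\in\rd^a(\Dcal)$, query $f^\star(s_h,a)$ and add the answer to $\Dcal$\label{line:query}
        \EndFor
    \EndFor
\EndFor
\State $\Pi_{N+1}\gets\Pi(\Dcal)$
\State \Return $\hat\pi=\Alg(R,\Pi_{N+1},\epsilon_R,\delta_R)$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:query} tests against the current dataset, as do the label count and the implementation of \citet{bennett2023}. Their pseudocode tests against the dataset from the start of the batch. The extra answers collected in that way are already implied, so both versions produce the same version spaces and policies. They differ only in the number of oracle calls.

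\section{Theoretical Analysis}

The first complexity assumption says that every set of safe policies is covered by a few of its own members.

\begin{assumption}\label{assum:cover}
Every nonempty $\Pi'\subseteq\pisafe$ contains policies $\pi_1,\dots,\pi_{\pcd}$, not necessarily distinct, such that $\omega_\pi(Y)\le\sum_{l=1}^{\pcd}\omega_{\pi_l}(Y)$ for all $\pi\in\Pi'$ and $Y\subseteq\Scal$.
\end{assumption}

The second bounds the disagreement coefficient. It is the condition $\theta_{h,\pi}(0)\le\dth$ of \citet{bennett2023}, written in terms of the sets $E_f$.

\begin{assumption}\label{assum:theta}
If $P$ is the law of $s_h$ under $\pi$, where $h\in[H]$ and $\pi\in\pisafe$, then
\[
    P\Big(\bigcup\{E_f: f\in\Fcal,\ P(E_f)\le r\}\Big)\le\dth\, r\qquad\text{for all }r>0\,.
\]
\end{assumption}

Letting $r\downarrow0$ extends this to $r=0$. We take $\dth,\vcf\ge1$, since otherwise safe policies almost surely never meet a disagreement and no exploration is needed. We can now state the theorem of \citet{bennett2023} with explicit parameters.

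\begin{theorem}\label{thm:main}
In the setting above, let Assumptions~\ref{assum:blackbox}--\ref{assum:theta} hold, let $\epsilon,\delta\in(0,1)$, and put
\[
    \eta=\frac{\epsilon}{8H^2}\,,\qquad
    k(p)=12\dth\Big(\vcf\log_2(24A\dth)+\log_2\frac1p\Big)\,.
\]
Run SABRE with $N=H$, $\epsexplore=\eta$, $\epsilon_R=\epsilon/2$, $\deltaexplore=\delta/(4NB)$, $\delta_R=\delta/2$, and
\[
    B=6\pcd\Big\lceil\log_3\frac H\eta\Big\rceil\,,\qquad
    m=\text{the least power of two that is at least }\frac{H}{2\eta}\,k\Big(\frac{\delta}{8H^2}\Big)\,.
\]
Then every action taken is safe, $\hat\pi\in\pisafe$, and the following hold.
\begin{enumerate}
    \item[(a)] With probability at least $1-\delta$, we have $\SubOpt(\hat\pi;\pisafe)\le\epsilon$.
    \item[(b)] The number of episodes is at most $HB\big(m+n_\Alg(\eta,\deltaexplore)\big)+n_\Alg(\epsilon/2,\delta/2)$, which is
    \[
        \widetilde\Ocal\Big(H^4\epsilon^{-1}\log(\delta^{-1})\,\pcd\dth\vcf+H\pcd\, n_\Alg(H^{-2}\epsilon,\delta)\Big)\,.
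    \]
    \item[(c)] With probability at least $1-\delta$, the number of oracle calls is at most
    \[
        AH^2B\Big(1+k\Big(\frac{\delta}{H^2B\log_2m}\Big)\log_2m\Big)
        =\widetilde\Ocal\Big(A\log(\epsilon^{-1})\log(\delta^{-1})H^2\pcd\dth\vcf\Big)\,.
    \]
\end{enumerate}
\end{theorem}

Parts (b) and (c) are the original bounds with $\dth$ in place of $\dth^2$. In (c), both $B$ and $\log_2 m$ grow like $\log(\epsilon^{-1})$. The final count in the original proof contains the same two factors, and it too absorbs $\log m$ into $\widetilde\Ocal$.

Our parameters satisfy
\[
    B=\Ocal\big(\pcd\log(H/\epsilon)\big)\,,\qquad
    m=\Ocal\Big(\epsilon^{-1}H^3\dth\big(\vcf\log(A\dth)+\log(H/\delta)\big)\Big)\,.
\]
The original statement allows $B=\Ocal(\pcd\log(\epsilon^{-1})\log H)$ and $m=\Ocal(\epsilon^{-1}\log(\delta^{-1})H^3\log(H)^2\dth^2\vcf)$. Our choices meet these bounds, apart from displaying a dependence on $\log A$. Section~\ref{sec:examples} shows that the original bounds are false unless their constants hide such a dependence. If $\vcf$ is instead read as the VC dimension of the sets $\{E_f\}$, our proof works with $1$ in place of $A$ in $k(p)$, and the original bounds hold with absolute constants.

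\paragraph{Proof Overview}
After $t$ samples from a fixed distribution, the region of disagreement has mass of order at most $k/t$, and at most $k$ of the next $t$ samples fall in it. Both facts are read off one exponential moment. Summing the second over $t=1,2,4,\dots$ counts the labels.

By the first fact, a batch removes all but $\eta$ of the uncertainty that its policy sees. The removed sets are disjoint and are all paid for by the policy cover, so after epoch $n$ no policy in $\Pi_n$ makes more than $4\eta$ uncertain visits on average.

Now stop any safe policy at the first step $h$ whose state is uncertain after epoch $h$. If it stops at step $n$, it has until then behaved like a member of $\Pi_n$, so this has probability at most $4\eta$. There are $H$ steps, and stopping loses at most $H$ reward, so the total loss is at most $4H^2\eta=\epsilon/2$.

\subsection{Examples}\label{sec:examples}

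Two examples explain the details of our formulation. They are not used in the proof. In both, $H=N=1$, the initial dataset is empty, $f^\star\equiv1$, and $\piknown$ always plays an action $\asafe$. Another action $a_0$ earns reward $1$, and all other actions earn $0$. Since the state distribution does not depend on the policy, $\pcd=1$.

\paragraph{Thresholds}
Let the state be uniform on $[0,1]$. For $x\in[0,1]$, let $f_x$ reject exactly the pairs $(s,a_0)$ with $s<x$. Almost surely, the whole first batch lies in the initial region of disagreement, so testing against the initial dataset would cost $m$ calls. This is why calls must be counted as in line~\ref{line:query}. Also, almost surely no finite sample certifies the policy that always plays $a_0$. If $\Pi$ held only this policy and $\piknown$, the output would have suboptimality $1$. So \eqref{eq:fallback} cannot be dropped.

\paragraph{Many Actions}
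Let the state be uniform on $[2q]$ and let $\Pi$ contain all deterministic policies. For each $q$-element set $C\subseteq[2q]$ and each $s\in C$, add an action $a_{s,C}$ and a hypothesis $f_{s,C}$ that rejects exactly $\{(s,a_0)\}\cup(C\times\{a_{s,C}\})$. Let $\Fcal$ consist of these hypotheses and $f^\star$. Then $A\le2+q4^q\le8^q$. Two distinct rejection sets share at most one point, so $\vcf\le2$. Every nonempty $E_f$ has mass $1/2$, so we may take $\dth=2$.

If $Bm\le q$, some set $C$ of $q$ states is never labeled. Then $f_{s,C}$ survives for each $s\in C$, so $\hat\pi$ avoids $a_0$ on $C$ and has suboptimality at least $1/2$. Hence any guarantee with $\epsilon<1/2$ requires $Bm>q\ge\frac13\log_2A$, although $H,\pcd,\dth$, and $\vcf$ are bounded.

\section{Related Work}

The closest work is that of \citet{bennett2023}. Besides the model and the theorem, we owe to them the division of the analysis into batch, inner loop, and outer loop, and the intuition that each epoch settles one more time step. The charging of removed regions to a policy cover in Lemma~\ref{lem:inner} is their argument, in a direct form. Comparing two policies until they leave a set of known states goes back at least to \citet{kearns2002}. In Lemma~\ref{lem:outer} we let this set vary with the time step, which removes the need for an induction. Later work on safe RL with binary feedback includes \citet{wachi2024}, who study a different algorithm under a generalized linear safety model.

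Within a batch, SABRE follows the query rule of \citet{cohn1994}, whose analysis through the disagreement coefficient is surveyed by \citet{hanneke2014}. For a single action, the rate in Lemma~\ref{lem:batch} is known, as it follows from a bound of \citet{gine2006}. \citet{hanneke2009} proved that bound by splitting the sample and localizing to the region of disagreement of the first part; see also \citet{hanneke2016}. \citet{zhivotovskiy2016} combined this splitting with symmetrization for offset processes. We borrow the splitting, together with the classical device of swapping points with a ghost sample \citep{vapnik1971,blumer1989}. What we add is to run the recursion on an exponential moment that also counts the queries. This avoids conditional distributions, Chernoff bounds, and the tracking of failure probabilities through the recursion.

\section{Conclusion}

We proved the guarantees of SABRE from a charging argument, a stopping time, and an exponential moment, and saved a factor of $\dth$ along the way. We have treated the main theorem of \citet{bennett2023}, and not the variant in their appendix for unbounded disagreement coefficients. It would be interesting to know whether the stopping time also helps with the single-loop algorithm that they ask about.

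\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We state three lemmas and deduce the theorem from them. Let $W_n^{(i)}$ be the region $\rd(\Dcal)$ after $i$ iterations of epoch $n$. Write $W_n=W_n^{(B)}$, and let $W_0$ be the initial region. These regions only shrink as the algorithm runs. Call iteration $i$ of epoch $n$ \emph{good} if both
\begin{align}
    \omega_{\hat\pi_n^{(i)}}\big(W_n^{(i-1)}\big)&\ge\sup_{\pi\in\Pi_n}\omega_\pi\big(W_n^{(i-1)}\big)-\eta\,,\label{eq:optimal}\\
    \omega_{\hat\pi_n^{(i)}}\big(W_n^{(i)}\big)&\le\eta\,.\label{eq:cleared}
\end{align}
The first two lemmas are deterministic statements about a completed run.

\begin{lemma}[Inner loop]\label{lem:inner}
If at least $B/2$ iterations of epoch $n$ are good, then $\omega_\pi(W_n)\le4\eta$ for all $\pi\in\Pi_n$.
\end{lemma}

\begin{lemma}[Outer loop]\label{lem:outer}
If $\omega_\pi(W_n)\le4\eta$ for all $n\in[H]$ and $\pi\in\Pi_n$, then
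\[
    \sup_{\pi\in\pisafe}V(\pi)\le\sup_{\pi\in\Pi_{H+1}}V(\pi)+4H^2\eta\,.
\]
\end{lemma}

The third concerns samples from one fixed distribution.

\begin{lemma}[One batch]\label{lem:batch}
Let $P$ be the law of $s_h$ under some $\pi\in\pisafe$, and let $X_1,X_2,\dots$ be iid from $P$. Define
\[
    U_t=\bigcup\{E_f: f\in\Fcal,\ X_1,\dots,X_t\notin E_f\}\,,\qquad
    K_t=\big|\{j\in(t,3t]:X_j\in U_t\}\big|\,.
\]
For every $t\in\{1,2,4,\dots\}$ and $p\in(0,1)$, each of the events $\{2tP(U_t)>k(p)\}$ and $\{K_t>k(p)\}$ has probability at most $p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every policy that is followed or returned lies in some $\Pi_n\subseteq\pisafe$, which gives safety. Part (b) counts the episodes of the $HB$ iterations and of the final call to $\Alg$.

For (a) and (c), fix an iteration and a step $h$, and condition on everything before the batch is run. The step-$h$ states $X_1,\dots,X_m$ of the batch are then iid as in Lemma~\ref{lem:batch}; extend them to an infinite iid sequence. Once $t$ episodes have been processed, every $f\in\Vcal(\Dcal)$ agrees with $f^\star$ at $X_1,\dots,X_t$ for all actions. By \eqref{eq:rd}, from that moment on,
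\begin{equation}\label{eq:inclusion}
    \rd(\Dcal)\subseteq U_t\,.
\end{equation}

\emph{Part (a).} Apply \eqref{eq:inclusion} and Lemma~\ref{lem:batch} with $t=m$ and $p=\delta/(8H^2)$, and take a union bound over $h$. Since $Hk(p)/(2m)\le\eta$, a given iteration violates \eqref{eq:cleared} with probability at most $\delta/(8H)$. The expected number of violations in all $HB$ iterations is thus at most $B\delta/8$. By Markov's inequality, there are fewer than $B/2$ of them, except with probability $\delta/4$.

By Assumption~\ref{assum:blackbox}, all iterations satisfy \eqref{eq:optimal} except with probability $\delta/4$, and $\SubOpt(\hat\pi;\Pi_{H+1})\le\epsilon/2$ except with probability $\delta/2$. Outside these three events, every epoch has at least $B/2$ good iterations, and Lemmas~\ref{lem:inner} and~\ref{lem:outer} give $\SubOpt(\hat\pi;\pisafe)\le\epsilon/2+4H^2\eta=\epsilon$.

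\emph{Part (c).} By \eqref{eq:inclusion}, at most $K_t$ of the states $X_{t+1},\dots,X_{2t}$ cause a query, and each causes at most $A$ calls. So the given iteration and step account for at most
\[
    A\,(1+K_1+K_2+K_4+\dots+K_{m/2})
\]
calls. There are $H^2B$ pairs of an iteration and a step, and hence $H^2B\log_2m$ terms $K_t$ in all. Lemma~\ref{lem:batch} with $p=\delta/(H^2B\log_2m)$ and a union bound complete the proof.
\end{proof}

\section{Proofs of Additional Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:inner}}

\begin{proof}
Let $g_i=\sup_{\pi\in\Pi_n}\omega_\pi(W_n^{(i)})$, so that $H\ge g_0\ge g_1\ge\cdots$. Let $\nu=\sum_{l=1}^{\pcd}\omega_{\pi_l}$, where $\pi_1,\dots,\pi_{\pcd}\in\Pi_n$ is the cover from Assumption~\ref{assum:cover}. For a good iteration $i$, subtracting \eqref{eq:cleared} from \eqref{eq:optimal} gives
\[
    g_{i-1}-2\eta\le\omega_{\hat\pi_n^{(i)}}\big(W_n^{(i-1)}\setminus W_n^{(i)}\big)\le\nu\big(W_n^{(i-1)}\setminus W_n^{(i)}\big)\,.
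\]
Suppose $(j,j']$ contains $3\pcd$ good iterations. The sets they remove are disjoint subsets of $W_n^{(j)}$, so
\[
    3\pcd\,(g_{j'}-2\eta)\le\nu\big(W_n^{(j)}\big)\le\pcd\, g_j\,,
    \qquad\text{that is,}\qquad g_{j'}-3\eta\le\tfrac13(g_j-3\eta)\,.
\]
The epoch contains $\ell=\lceil\log_3(H/\eta)\rceil$ consecutive intervals of this kind. Hence $g_B-3\eta\le3^{-\ell}H\le\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:outer}}

\begin{proof}
Fix $\pi\in\pisafe$. For $n\in[H+1]$, let $\pi_n$ act as $\pi$ outside $W_{n-1}$ and as $\piknown$ inside it, so that $\pi_n\in\Pi_n$ by \eqref{eq:fallback}. For an episode, define
\[
    \tau=\min\{h\in[H]:s_h\in W_h\}\,,
\]
with $\tau=H+1$ if there is no such $h$. If $\tau=n$, then $s_h\notin W_h\supseteq W_{n-1}$ for every $h<n$, so $\pi$ and $\pi_n$ act identically at $s_1,\dots,s_{n-1}$. On the event $\{\tau=n\}$, the two policies therefore give the same law to the episode up to the state $s_n$, or to the whole episode if $n=H+1$.

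For $n\le H$, this shows that $\PP_\pi(\tau=n)=\PP_{\pi_n}(\tau=n)\le\omega_{\pi_n}(W_n)\le4\eta$. For $n=H+1$, it shows that episodes with $\tau=H+1$ contribute equally to $V(\pi)$ and $V(\pi_{H+1})$. Since the total reward lies in $[0,H]$,
\[
    V(\pi)\le V(\pi_{H+1})+H\,\PP_\pi(\tau\le H)\le V(\pi_{H+1})+4H^2\eta\,.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:batch}}

We use Sauer's lemma \citep{sauer1972}: a class of VC dimension $d$ has at most $\sum_{i=0}^d\binom ni$ distinct restrictions to any $n$ points. By the binomial theorem, this sum is at most $\lambda^{-d}(1+\lambda)^n$ whenever $0<\lambda\le1$. We also use that $e^{2x/3}\le2^x\le1+x$ for $0\le x\le1$.

\begin{proof}
Put $\gamma=1/(12\dth)$, $\Lambda=(24A\dth)^{\vcf}$, and $u_t=P(U_t)$. Given $X_1,\dots,X_t$, the count $K_t$ is binomial with parameters $2t$ and $u_t$, so
\[
    \phi_t:=\EE\big[(1+\gamma)^{K_t}\big]=\EE\big[(1+\gamma u_t)^{2t}\big]\,.
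\]
It suffices to prove
\begin{equation}\label{eq:recursion}
    \phi_{2t}^2\le\Lambda\,\phi_t\,.
\end{equation}
Indeed, $\phi_1\le4\le\Lambda$, so \eqref{eq:recursion} gives $\phi_t\le\Lambda$ for $t=1,2,4,\dots$. Then $2^{\gamma K_t}$ and $2^{\gamma\cdot2tu_t}$ both have mean at most $\Lambda$, and the lemma follows from Markov's inequality because $2^{\gamma k(p)}=\Lambda/p$.

To prove \eqref{eq:recursion}, let $J_f=\{j\in(t,3t]:X_j\in E_f\}$. Let $\Jcal$ be the family of distinct sets $J_f$, as $f$ ranges over the hypotheses with $X_1,\dots,X_t\notin E_f$. We bound the mean of
\[
    Z=\sum_{J\in\Jcal}2^{|J|}\,\one\{J\subseteq(2t,3t]\}
\]
from below and from above.

\emph{Lower bound.} Condition on $X_1,\dots,X_{2t}$, and fix $f$ such that $E_f$ contains none of these points. Then $J_f\in\Jcal$ and $J_f\subseteq(2t,3t]$, so $Z\ge2^{|J_f|}$, whose conditional mean is $(1+P(E_f))^t$. By Assumption~\ref{assum:theta}, the supremum of $P(E_f)$ over such $f$ is at least $x:=u_{2t}/\dth$, and $x\le1$. Therefore
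\[
    \EE[Z\mid X_1,\dots,X_{2t}]\ge(1+x)^t\ge e^{2tx/3}=e^{8t\gamma u_{2t}}\ge(1+\gamma u_{2t})^{8t}\,,
\]
and Jensen's inequality gives $\EE Z\ge\phi_{2t}^2$.

\emph{Upper bound.} For each $j\in(t,2t]$, swap $X_j$ and $X_{j+t}$ independently with probability $1/2$. This preserves the law of the sample, and applies the same swaps to the sets in $\Jcal$. A given $J$ is carried into $(2t,3t]$ with probability $0$ if it contains a pair $\{j,j+t\}$, and with probability $2^{-|J|}$ otherwise. Hence $\EE Z\le\EE|\Jcal|$.

Every $f$ in the definition of $\Jcal$ has $E_f\subseteq U_t$. So $J_f$ is determined by the values of $f$ on the at most $AK_t$ pairs $(X_j,a)$ with $j\in(t,3t]$ and $X_j\in U_t$. Sauer's lemma with $\lambda=\gamma/(2A)$ now gives
\[
    |\Jcal|\le\lambda^{-\vcf}(1+\lambda)^{AK_t}\le\Lambda\, e^{\gamma K_t/2}\le\Lambda\,(1+\gamma)^{K_t}\,.
\]
Thus $\EE Z\le\Lambda\phi_t$, which proves \eqref{eq:recursion}.
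\end{proof}

\end{document}
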